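# Tight Size–Precision Trade-Offs for Explicit Strategies in Continuous-Time Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of near-optimal control for time-bounded reachability in continuous-time Markov decision processes (CTMDPs) and games depends on the size $|\mathcal M|$ of the model and the precision $\pi$. Consider a normed game with time bound $T\ge1$ and at most $d$ transitions per location. For all fixed $k\ge3$ and $\delta>0$, we approximate the values and compute $\pi$-optimal late strategies in time

$$\tilde O\Big(|\mathcal M|\cdot T\cdot\big(d^{\binom{k-2}{2}}\,T/\pi\big)^{1/k}\cdot(T/\pi)^\delta\Big).$$

So a cube root of $1/\pi$ is available at nearly linear cost in $|\mathcal M|$, and for bounded $d$ so is every root. For $T=1$ and $\pi\ge d^{-O(1)}$, the best of these bounds has optimal exponents: there are CTMDPs in which every $\pi$-optimal timed positional strategy has essentially that many switching points. Under the strong exponential time hypothesis, asking only for the value of a game lowers the exponent of $|\mathcal M|$ by less than one. The upper bounds rest on a new regularity theorem for the Bellman equations.

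## 1 Introduction

Continuous-time Markov decision processes describe systems in which exponentially distributed delays interact with the choices of a controller. They underlie much of performance and dependability analysis, and continuous-time Markov games add an adversary to them. The basic problem for both models is *time-bounded reachability*: how should one play in order to be in a goal region by a deadline $T$, and how likely is one to succeed?

Optimal strategies exist and change their decisions finitely often [12, 14]. The exact threshold problem for CTMDPs is known to be decidable only under Schanuel's conjecture [11], so algorithms work to a precision $\pi$. First-order discretisation needs about $T^2/\pi$ passes over the model [13]. Adaptive steps [2, 3] and repeated uniformisation [4] are often much faster on benchmarks, and the reduction method of [15] has error bounds that depend on the dwell time of the strategy.

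The best worst-case bounds known to us come from the $\varepsilon$-nets of Fearnley, Rabe, Schewe and Zhang [8]. Their nets of level $k$ need only $T(T/\pi)^{1/k}$ steps. Level two is nearly linear in the size of the model. Each further level multiplies the bound by $|L||\Sigma|^2$, where $L$ is the set of locations and $\Sigma$ the set of actions, because every location may inherit the switching points of all others. Fearnley et al. doubted that this estimate is tight, and expected high levels to be cheap when switching is rare. Two questions remain. What does the $k$-th root of the precision really cost? And how high can $k$ be if the running time is to stay linear in the model?

**Our contribution.** We answer both questions for strategies that are given explicitly, as a list of switching points for each location. For constant $T$, the $k$-th root costs

$$|\mathcal M|^{\alpha_k}\,\pi^{-1/k},\qquad \alpha_k=1+\frac{(k-2)(k-3)}{2k},\qquad k\ge3 .$$

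We achieve this up to logarithms and an arbitrarily small power of $1/\pi$ (Theorem 3). We also prove, without any complexity assumption, that neither exponent can be lowered while the other is kept (Theorem 5 and Corollary 1). In particular, the cube root is exactly what nearly linear time can achieve.

| Precision factor | $\varepsilon$-nets [8] | This paper | Optimal for $1/\pi$ between |
|---|---|---|---|
| $\pi^{-1/3}$ | $\lvert L\rvert^2\lvert\Sigma\rvert^4$ | $\lvert\mathcal M\rvert$ | a large constant and $\lvert\mathcal M\rvert^{3}$ |
| $\pi^{-1/4}$ | $\lvert L\rvert^3\lvert\Sigma\rvert^6$ | $\lvert\mathcal M\rvert^{5/4}$ | $\lvert\mathcal M\rvert^{3}$ and $\lvert\mathcal M\rvert^{7}$ |
| $\pi^{-1/5}$ | | $\lvert\mathcal M\rvert^{8/5}$ | $\lvert\mathcal M\rvert^{7}$ and $\lvert\mathcal M\rvert^{12}$ |
| $\pi^{-1/6}$ | | $\lvert\mathcal M\rvert^{2}$ | $\lvert\mathcal M\rvert^{12}$ and $\lvert\mathcal M\rvert^{18}$ |

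*Table 1. Dependence on the model for constant $T$, omitting logarithms and factors $\pi^{-\delta}$.*

The extra cost depends only on the number $d$ of transitions per location. For bounded $d$ we obtain time $\tilde O(|\mathcal M|\,T\,(T/\pi)^\delta)$ for every $\delta>0$.

We prove two further results. If the optimal strategies switch at $S$ points of time, the algorithm can be run in time polynomial in $|\mathcal M|$, $S$, $T$ and $\log(1/\pi)$, however close these points are to each other (Theorem 4). Under the strong exponential time hypothesis, even approximating the value of a game needs an exponent of $|\mathcal M|$ above $\alpha_k-1$ (Theorem 6). We do not claim that our dependence on $T$ is optimal.

The algorithm combines the iteration behind $\varepsilon$-nets with two ideas from numerical analysis. Each location has its own time mesh, as in waveform relaxation [10], and each iterate is coarsened, as in adaptive wavelet methods [5]. The main work is to show that few polynomial pieces survive coarsening (Theorem 2). DeVore and Lucier [6] proved regularity in this sense for scalar conservation laws. Our lower bounds adapt the composition of sawtooth functions, familiar from [17], and the encoding of truth assignments by time intervals used for priced timed games in [7]. All proofs are in the appendix.

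## 2 Preliminaries

**Definition 1.** A *normed Markov game* $\mathcal M$ consists of:

- a finite set $L$ of locations, each owned by the *reachability* player or the *safety* player;
- a finite set $\Sigma$ of actions, with a non-empty subset $\Sigma(l)$ for each location $l$;
- rates $\mathbf R(l,a,l')\ge0$ for $a\in\Sigma(l)$, with $\sum_{l'}\mathbf R(l,a,l')=1$;
- a goal region $G\subseteq L$ and an initial distribution $\nu$.

It is a *CTMDP* if one player owns all locations. Its *size* $|\mathcal M|$ is the number of non-zero rates. Its *degree* $d\le|\mathcal M|$ is the largest number of non-zero rates at one location, counted over all actions.

A game with exit rates at most $\lambda$ is made normed by adding self-loops and rescaling time [8]. This replaces $T$ by $\lambda T$ and at most doubles the size and the degree.

We assume that $T\ge1$, that $\pi\le1/2$, and that the rates and $T$ are binary fractions with at most $b$ bits. The notation $\tilde O$ hides factors polynomial in $b$ and $\log(|\mathcal M|T/\pi)$. Constants may depend on $k$ and $\delta$, and $\|\cdot\|$ is the maximum norm.

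**Strategies.** The reachability player maximises the probability of being in $G$ at the deadline, and the safety player minimises it. For absorbing $G$ this is the probability of reaching $G$ in time. As in [8], scheduling is *late*: a player may change the action while the play waits in a location. Throughout, $t$ is the time that **remains**.

By a *strategy* we mean a piecewise constant timed positional one. For each location $l$ of its player, it gives a partition of $[0,T]$ into finitely many intervals and an action $\sigma(l,t)$ on each. Such strategies are optimal among all measurable ones [14]. A *switching point* is a pair $(l,t)$ at which the action changes. A strategy is *$\pi$-optimal* if, starting from $\nu$, it guarantees the value up to $\pi$ against every opponent. The strategies that we compute are $\pi$-optimal for all $\nu$ at once.

**Characterisation of the value.** Let $\mathbf Q(l,a,l')=\mathbf R(l,a,l')$ for $l'\ne l$, and $\mathbf Q(l,a,l)=\mathbf R(l,a,l)-1$. The value $f(l,t)$ satisfies the Bellman equations [1, 12, 14]

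$$\dot f=Bf,\qquad f(\cdot,0)=\mathbf 1_G,\qquad (Bx)(l)=\operatorname*{opt}_{a\in\Sigma(l)}\sum_{l'}\mathbf Q(l,a,l')\,x(l'). \tag{1}$$

Here opt is max for the reachability player and min for the safety player. The guarantee of a fixed strategy satisfies the same equations, with $\Sigma(l)$ restricted to $\{\sigma(l,t)\}$ at its player's locations. We use the following standard stability property.

**Lemma 1.** Let $B_t$ arise from $B$ by restricting the action sets to non-empty subsets, piecewise constantly in $t$. If $\dot g=B_tg$, and $u$ is Lipschitz with $\|\dot u-B_tu\|\le\mu$ almost everywhere, then $\|u(t)-g(t)\|\le\|u(0)-g(0)\|+\mu t$.

A *solution* is a function $w$ with $\dot w=Bw$ that starts in $[0,1]^L$. Comparing it with the constant $1/2$ shows that it stays there. Hence $\|\dot w\|\le1$ and, as $B$ is 2-Lipschitz, $\|\ddot w\|\le2$ almost everywhere. The *quality* of an action $a$ at $l$ is $q_a(t)=\sum_{l'}\mathbf Q(l,a,l')w(l',t)$. Its derivative is Lipschitz, and

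$$\dot w(l,\cdot)=\operatorname*{opt}_a q_a,\qquad |\dot q_a|\le2,\qquad|\ddot q_a|\le4. \tag{2}$$

## 3 Approximating Optimal Control with Adaptive Nets

We first give an algorithm whose cost is governed by how well solutions can be approximated by piecewise polynomials. The remaining subsections bound this quantity.

For a function $u$ on an interval, let $\operatorname{pieces}_D(u,\theta)$ be the least number of pieces of a piecewise polynomial of degree at most $D$ that is everywhere within $\theta$ of $u$. The pieces need not fit together continuously.

### 3.1 Adaptive Nets

An $\varepsilon$-net inserts an approximation into the right-hand side of (1) and integrates. This improves the accuracy but multiplies the number of pieces. The next lemma removes the surplus pieces without knowing the function that is being approximated.

**Lemma 2.** Let $I$ be an interval of length at most 1, let $u:I\to[0,1]$ be 1-Lipschitz, and let $\theta\le1/2$. Suppose we are given $\theta$ and a continuous piecewise polynomial $\tilde p$, with $m$ pieces of degree at most $D+1$, such that $|\tilde p-u|\le\theta$. Then we can compute a piecewise polynomial $p$ of degree at most $D$ with $|p-u|\le12\theta$ and $O(\operatorname{pieces}_D(u,\theta)\log(1/\theta))$ pieces.

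The pieces arise from $I$ by bisection, and no interval of length at most $\theta$ is bisected. The time is $m+\operatorname{pieces}_D(u,\theta)$, multiplied by a polynomial in $D$, $\log(1/\theta)$ and the length of the numbers in $\tilde p$.

We divide $[0,T]$ into $W=\lceil240T\rceil$ intervals of length $\varepsilon=T/W$. This length does not depend on the precision. The parameters of the algorithm are a degree $D\ge1$ and tolerances $\eta_1,\dots,\eta_W\le1$, which are powers of two.

Let $x_0=\mathbf 1_G$. On the $i$-th interval we approximate the solution $w_i$ that starts there in $x_{i-1}$. The *grid* is obtained by bisecting the interval until all parts have length at most $\eta_i/12$. It is never listed. We begin with $p\equiv x_{i-1}$ and $\rho=1$, and repeat three steps.

1. **Select.** For each location $l$, let $\tilde q_a=\sum_{l'}\mathbf Q(l,a,l')p(l',\cdot)$. On each part of the grid, let $\sigma(l,\cdot)$ be the action that optimises $\tilde q_a$ at the left end, breaking ties by a fixed order. If $\rho=\eta_i$, stop.
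2. **Integrate.** Let $\tilde p(l,t)=x_{i-1}(l)+\int_{(i-1)\varepsilon}^t\tilde q_{\sigma(l,\tau)}(\tau)\,d\tau$.
3. **Coarsen.** Apply Lemma 2 with $\theta=\rho/24$ to each $\tilde p(l,\cdot)$ separately. Call the result $p$, and halve $\rho$.

We output the final $p$ and $\sigma$. The vector $x_i$ is $p(\cdot,i\varepsilon)$, rounded to multiples of $\eta_i$ and clipped to $[0,1]$.

**Lemma 3.** The output $p$ is within $5\sum_i\eta_i$ of $f$ on $[0,T]$, and $\sigma$ gives $5\sum_i\eta_i$-optimal strategies for both players.

Let $n=\max_{i,l}\operatorname{pieces}_D(w_i(l,\cdot),\eta_i/12)$. For constant $D$, the running time is $|\mathcal M|\,T\,n$, multiplied by a polynomial in $b$, $\log|\mathcal M|$ and $\max_i\log(1/\eta_i)$. For arbitrary $D$, a further factor $|\Sigma|\cdot D^{O(1)}$ suffices.

### 3.2 The Cube Root in Nearly Linear Time

The second derivative of a solution can jump whenever the optimal action changes. There may be very many jumps, but at any one location they all have the same sign. This limits their total size.

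**Lemma 4.** Suppose finitely many functions on an interval $J$ have derivatives that are bounded by $\alpha$ in absolute value and are $\beta$-Lipschitz. Then the derivative of their maximum has total variation at most $2\alpha+2\beta|J|$.

By (2), each $\ddot w(l,\cdot)$ has variation at most 12 on a unit interval, whatever the game. This gives our first bound.

**Theorem 1.** For a normed Markov game, we can approximate $f$ within $\pi$ and compute $\pi$-optimal strategies for both players in time $\tilde O\big(|\mathcal M|\cdot T\cdot(T/\pi)^{1/3}\big)$.

### 3.3 The Fourth Root and Beyond

To go further, we measure at all scales how far a function is from being a polynomial. Fix integers $r\ge2$ and $H\ge1$. A *cell* of depth $h\in\{0,\dots,H\}$ is an interval $[ir^{-h},(i+1)r^{-h}]\subseteq[0,1]$ with integer $i$. The cells form a tree in which each cell of depth less than $H$ has $r$ children.

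A function $\varphi$ is *$(j,\beta)$-flat* on a cell if, almost everywhere on that cell, it is within $\beta$ of one polynomial of degree less than $j$. Flatness passes to subcells. Let $\operatorname{rough}_j(\varphi,\beta)$ be the number of cells on which $\varphi$ is not $(j,\beta)$-flat.

The following lemma is the core of the upper bound.

**Lemma 5.** Let $E=\max_aq_a$ for finitely many functions $q_a$ on $[0,1]$ with Lipschitz derivatives. For all $j\ge1$ and $\beta,\kappa>0$,

$$\operatorname{rough}_{j+1}(\dot E,\kappa)\le C\,H^5\Big((2j+3)^H\sum_a\big(1+\operatorname{rough}_j(\ddot q_a,\beta)\big)+\frac\beta\kappa\Big),$$

where $C$ depends only on $j$ and $r$.

The essential point is that $\beta/\kappa$ is not multiplied by the number of actions. Two qualities may cross arbitrarily often, so the usual bounds for envelopes of polynomials do not apply. Instead we show that actions which return to the envelope frequently fall into a bounded number of bundles per cell. The qualities in a bundle are so close that Lemma 4 handles them together.

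We apply Lemma 5 to the Bellman equations $k-3$ times, and take $r$ so large that $(2j+3)^H$ is a small power of $r^H$.

**Theorem 2.** Let $k\ge3$ and $\delta>0$. For every solution $w$ on $[0,1]$ of a normed Markov game of degree $d$, every location $l$, and every $\eta\le1/2$,

$$\operatorname{pieces}_{k-1}(w(l,\cdot),\eta)=O\Big(\eta^{-\delta}\big(d^{\binom{k-2}2}/\eta\big)^{1/k}\Big).$$

The constant depends only on $k$ and $\delta$.

**Theorem 3.** Let $k\ge3$ and $\delta>0$. For a normed Markov game of degree $d$, we can approximate $f$ within $\pi$ and compute $\pi$-optimal strategies for both players in time

$$\tilde O\Big(|\mathcal M|\cdot T\cdot\big(d^{\binom{k-2}2}\,T/\pi\big)^{1/k}\cdot(T/\pi)^\delta\Big).$$

The parameter $\delta$ and the tree of cells occur only in the analysis. The algorithm is that of Section 3.1 with $D=k-1$.

### 3.4 Games with Few Switching Points

With a larger degree $D$, the same algorithm profits from rare switching. It does not need to know how often or when the strategies switch.

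**Theorem 4.** Suppose that $[0,T]$ can be divided into $S+1$ intervals, on each of which one action per location attains the optimum in (1). Then we can approximate $f$ within $\pi$ and compute $\pi$-optimal strategies in time $\tilde O\big(|\mathcal M|\cdot|\Sigma|\cdot(S+1)\cdot T^{O(1)}\big)$.

## 4 Lower Bounds

We now build games whose values oscillate as fast as Theorem 2 permits. In this section $T=1$, the goal is a single absorbing location $\top$, and the loop at $\top$ is the only cycle.

### 4.1 Signals

Put $y(l,t)=e^t(1-f(l,t))$. Then $y(\top,\cdot)=0$, and for all other locations (1) becomes

$$y(l,0)=1,\qquad\dot y(l,t)=\min_{a}\sum_{l'}\mathbf R(l,a,l')\,y(l',t), \tag{3}$$

with max in place of min for the safety player.

A function $X$ on $[0,1]$ is a *signal of weight* $\omega>0$ if there are locations $l^+$ and $l^-$ with $y(l^+,\cdot)-y(l^-,\cdot)=\omega X$. A location whose only transition leads to $\top$ has $y=1$. A location whose only transition leads to that one has $y=1+t$. So $1$ and $t$ are signals of weight 1.

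**Lemma 6.** Let $X_1,\dots,X_s$ be signals of weight at least $\omega$, and let $0<\gamma\le\omega/(2sK)$. There is a function $y_0$ with the following property. For every linear form $\lambda$ with coefficients in $[-K,K]$, a new location $l$ can be given an action $a$ with at most $2s$ non-zero rates such that

$$\sum_{l'}\mathbf R(l,a,l')\,y(l',\cdot)=y_0+\gamma\,\lambda(X_1,\dots,X_s).$$

By (3), a new location of the reachability player with one action for each form in a finite set $\Lambda$ has

$$y(l,t)=1+\int_0^ty_0+\gamma\int_0^t\min_{\lambda\in\Lambda}\lambda(X_1,\dots,X_s). \tag{4}$$

The first two terms cancel in the difference of two such locations. We can therefore integrate any continuous piecewise linear function of a signal.

Let $\psi$ have period 8 and interpolate linearly between the values $0,1,1,0,-1,-1,0,0,0$ at $0,1,\dots,8$. Its integral $\Psi(x)=\int_0^x\psi$ is non-negative and also has period 8. Within $[0,8]$:

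- $\Psi$ rises from $1/2$ to $3/2$ with slope 1 on $[1,2]$;
- $\Psi$ exceeds $3/2$ on $(2,4)$;
- $\Psi$ falls from $3/2$ to $1/2$ with slope $-1$ on $[4,5]$;
- $\Psi$ is below $1/2$ elsewhere.

Let $\varphi_n(x)=\psi(8n(x-\frac12))$ for $x\in[\frac12,\frac32]$, and let $\varphi_n(x)=0$ otherwise. Given powers of two $n_1,\dots,n_h\ge1$, define

$$N_j=n_1\cdots n_j,\qquad v_j=2\cdot8^jN_j,\qquad X_0(t)=2t,\qquad X_j(t)=v_j\int_0^t\varphi_{n_j}(X_{j-1}(\tau))\,d\tau .$$

A *sweep* of $X_j$ is an interval on which $X_j$ runs linearly through $[\frac12,\frac32]$, rising with slope $v_j$ or falling with slope $-v_j$.

**Lemma 7.** Let $h$ be constant and $1\le j\le h$.

1. $X_j=\pm\Psi(8n_j(X_{j-1}-\frac12))$ on each sweep of $X_{j-1}$, with the sign $+$ on the rising ones. Elsewhere $X_j=0$.
2. $X_j$ takes values in $[\frac12,\frac32]$ only on its sweeps, and $N_j$ of them are rising.
3. $X_1,\dots,X_h$ are signals of a CTMDP of size $O(\max_in_i)$. Their weights are at least $\omega_h=\Theta\big(N_h^{-2}\prod_{i\le h}N_i^{-1}\big)$.

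### 4.2 The Size of Near-Optimal Strategies

We attach many locations whose optimal action depends on whether $X_h>1$. A good strategy must follow the oscillations at a constant fraction of them. Write

$$F(d,\pi)=\min_{k\ge3}\big(d^{\binom{k-2}2}/\pi\big)^{1/k}.$$

**Theorem 5.** For every $c>0$ there is $\pi_0>0$ such that the following holds for all integers $m\ge d\ge2$ and all $\pi$ with $d^{-c}\le\pi\le\pi_0$. There is a normed CTMDP of size $O(m)$ and degree $O(d)$ in which every $\pi$-optimal strategy for $T=1$ has $\Omega(m\cdot F(d,\pi))$ switching points. The constants depend only on $c$.

In this range the minimum in $F$ is attained at a bounded $k$. Theorem 3 therefore matches Theorem 5 up to a factor $\tilde O(\pi^{-\delta})$. Each level $k$ is optimal in a range of its own.

**Corollary 1.** Let $k\ge3$. For $\pi=d^{-c}$, the $k$-th term attains the minimum in $F$ whenever $\frac{(k-3)(k+2)}2\le c\le\frac{(k-2)(k+3)}2$.

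For $T=1$, explicit $\pi$-optimal strategies can be computed in time $\tilde O(|\mathcal M|^{\alpha_k}\pi^{-1/k-\delta})$. Even for CTMDPs, they cannot be computed in time $\tilde O(|\mathcal M|^\alpha\pi^{-\beta})$ if $\alpha\le\alpha_k$, $\beta\le1/k$, and one of these inequalities is strict.

### 4.3 Approximating the Value

An algorithm that returns only the value escapes Theorem 5, but it cannot gain much. The *strong exponential time hypothesis* (SETH) [9] states that for every $\delta>0$ there is a clause width for which satisfiability of formulas with $z$ variables cannot be decided in time $O(2^{(1-\delta)z})$.

**Theorem 6.** Assume SETH, and let $k\ge4$ and $\delta>0$. No algorithm approximates the value of normed Markov games with $T=1$ within $\pi$ in time

$$\tilde O\Big(\Big(|\mathcal M|\cdot\big(|\mathcal M|^{\binom{k-3}2}/\pi\big)^{1/k}\Big)^{1-\delta}\Big).$$

The exponent of $|\mathcal M|$ inside the outer power is $\alpha_k-\frac{k-3}k$, which exceeds $\alpha_k-1$.

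## 5 Conclusion

For constant time bounds and polynomially small precision, the exponents of computing explicit near-optimal strategies are now known, and they are the same for CTMDPs and for games. The factor per level in [8] is indeed too large. However, the exponent of $|\mathcal M|$ must still grow like $k/2$.

Two gaps remain. The dependence $T^{1+1/k}$ on the time bound may be improvable, and Theorems 3 and 6 do not quite meet for the value alone. We have not implemented the algorithm or optimised its constants.

## A Proof of Lemma 1

Each coordinate of $A_t=B_t+\mathrm{Id}$ is an optimum of weighted averages, so $\|A_tx-A_tx'\|\le\|x-x'\|$. The derivative of $e^t(u-g)$ differs from $e^t(A_tu-A_tg)$ by at most $\mu e^t$. Hence $\Delta(t)=e^t\|u(t)-g(t)\|$ satisfies

$$\Delta(t)\le\Delta(0)+\int_0^t\big(\Delta(\tau)+\mu e^\tau\big)\,d\tau .$$

The function $e^t(\Delta(0)+\mu t)$ satisfies this with equality. By Grönwall's inequality it bounds $\Delta$. ∎

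## B Proof of Lemma 2

We test an interval $J$, starting with $J=I$, as follows. By linear programming we look for a polynomial $P$ of degree at most $D$ with $|P-\tilde p|\le2\theta$ at $2D^2+1$ equidistant points of $J$, including its ends. If we find one, and $|P-\tilde p|\le10\theta$ on all of $J$, we accept $J$. This check is made by real root isolation on each piece of $\tilde p$ that meets $J$. Otherwise we bisect $J$ and test both halves.

On an accepted interval, $|P-u|\le11\theta$. We write $P$ in the coordinate that maps $J$ to $[0,1]$, and round its coefficients at the cost of a further $\theta$. Since $P$ is bounded by a constant on $J$, the rounded coefficients are binary fractions with $O(D+\log(1/\theta))$ bits.

Suppose that some $P^*$ of degree at most $D$ is within $\theta$ of $u$ on $J$. We claim that $J$ is accepted. We have $|P^*-\tilde p|\le2\theta$, so the linear program is feasible. Every feasible $P$ has $|P-P^*|\le4\theta$ at the sample points. Let $M=\max_J|P-P^*|$. Markov's inequality for polynomials bounds the derivative of $P-P^*$ by $2D^2M/|J|$, and every point is within $|J|/(4D^2)$ of a sample point. Hence $M\le4\theta+M/2$. So $M\le8\theta$ and $|P-\tilde p|\le10\theta$, as claimed.

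In particular, intervals of length at most $\theta$ are accepted, since $u$ is within $\theta$ of a constant on them. Moreover, a bisected interval has in its interior a breakpoint of a fixed approximation with $\operatorname{pieces}_D(u,\theta)$ pieces. So fewer than $\operatorname{pieces}_D(u,\theta)$ intervals are bisected at each of the $O(\log(1/\theta))$ depths. At each depth, there are $O(m+\operatorname{pieces}_D(u,\theta))$ pairs of a tested interval and a piece of $\tilde p$ that meets it. Linear programming and root isolation take polynomial time, which gives the time bound. ∎

## C Proof of Lemma 3

**Step error.** We take $p$ to be right-continuous. We show that $\|p-w_i\|\le\rho$ whenever Step 1 begins. This is clear for $\rho=1$.

Let $q_a$ be the qualities for $w_i$, so that $|\tilde q_a-q_a|\le2\rho$. At the left end of a part of the grid, the quality of the selected action is within $4\rho$ of the optimum. Differences of qualities are 4-Lipschitz by (2), and the part is shorter than $\rho$. Hence, throughout the interval,

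$$|q_{\sigma(l,t)}(t)-\dot w_i(l,t)|\le8\rho. \tag{5}$$

The integrand in Step 2 is therefore within $10\rho$ of $\dot w_i$, and $\|\tilde p-w_i\|\le10\rho\varepsilon\le\rho/24$. By Lemma 2, the new error is at most $\rho/2$. Step 3 is only executed for $\rho\ge2\eta_i$. So $\theta\ge\eta_i/12$, and all breakpoints lie on the grid.

**Global error.** At the end of the interval, $\|x_i-w_i(i\varepsilon)\|\le2\eta_i$. By Lemma 1 and induction,

$$\|w_i-f\|\le2\sum_{j<i}\eta_j\quad\text{on the $i$-th interval.} \tag{6}$$

This gives the claim about $p$, and also $\|x_W-f(T)\|\le2\sum_i\eta_i$.

Now fix the strategy of one player according to $\sigma$, and let $g$ be its guarantee. By (5), $w_i$ satisfies the equations for $g$ up to $8\eta_i$. Lemma 1 gives

$$\|g(i\varepsilon)-x_i\|\le\|g((i-1)\varepsilon)-x_{i-1}\|+8\eta_i\varepsilon+2\eta_i .$$

Thus $\|g(T)-x_W\|\le3\sum_i\eta_i$, and $\|g(T)-f(T)\|\le5\sum_i\eta_i$.

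**Running time.** There are $O(\log(1/\eta_i))$ rounds on the $i$-th interval. By Lemma 2, each $p(l,\cdot)$ has $O(n\log(1/\eta_i))$ pieces. The functions $\tilde q_a$ of all locations therefore have $O(|\mathcal M|\,n\log(1/\eta_i))$ pieces together. They are computed in nearly linear time by sweeping over the sorted breakpoints. Because of the rounding in Lemma 2, all numbers have length polynomial in $b$, $D$, $\log|\mathcal M|$ and $\max_j\log(1/\eta_j)$.

It remains to implement the selection at a location whose functions $\tilde q_a$ have $m$ pieces in total. We split the actions into two halves and recursively list, for each half, the pieces that win along the grid. We then merge the two lists, using root isolation to find the grid points at which a comparison changes. A merge needs a number of root isolations linear in the lengths of the lists.

On their common domain, the comparison of two pieces changes at most $D$ times along the grid. So no list contains an alternating subsequence of length $D+4$ formed by two pieces. For fixed $D$, a sequence over $m$ symbols with this property and without equal neighbours has length $O(m\log m)$ [16]. For arbitrary $D$, there are at most $|\Sigma|m$ pairs of overlapping pieces, so the length is $O(|\Sigma|mD)$.

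The same bounds hold for the number of pieces of $\tilde p(l,\cdot)$. With Lemma 2, they also bound the cost of Steps 2 and 3. ∎

## D Proofs of Lemma 4 and Theorem 1

**Lemma 4.** Let $E$ be the maximum. Adding $\beta t^2/2$ makes each of the functions convex, so $E+\beta t^2/2$ is convex. Taking one-sided derivatives at kinks, $\dot E+\beta t$ is non-decreasing, and it increases by at most $2\alpha+\beta|J|$. Subtracting $\beta t$ adds at most $\beta|J|$ to the variation. ∎

**Theorem 1.** Let $w$ be a solution on $[0,1]$ and let $n=\lceil\eta^{-1/3}\rceil$. By (2) and Lemma 4, applied to $q_a$ or $-q_a$, the function $\ddot w(l,\cdot)$ has variation at most 12. So we can cut $[0,1]$ into $O(n)$ intervals of length at most $1/n$ in whose interiors it varies by at most $1/n$. Integrating twice gives, on each of them, a quadratic polynomial within $n^{-3}\le\eta$ of $w(l,\cdot)$. Hence $\operatorname{pieces}_2(w(l,\cdot),\eta)=O(\eta^{-1/3})$.

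Each $w_i$ is, after a shift of time, a restriction of such a solution. Apply Lemma 3 with $D=2$ and with all $\eta_i$ equal to the largest power of two not exceeding $\pi/(5W)$. ∎

## E Proof of Lemma 5

Constants in this proof depend only on $j$ and $r$. Put $s=2j+3$ and $n_a=\operatorname{rough}_j(\ddot q_a,\beta)$. Call a cell *flat for $a$* if $\ddot q_a$ is $(j,\beta)$-flat on it. We say that an action $a$ is

- *present* in a cell if $q_a=E$ at some point of the cell;
- *frequent* in a cell if the cell is flat for $a$, and $a$ is present in at least $s$ of its children;
- *open* in a cell if it is present there and is frequent in no proper ancestor of the cell.

**Step 1: few cells have an open action.** Fix $a$. There are $n_a$ cells that are not flat for $a$, and at most $1+rn_a$ maximal cells that are. Consider a flat cell. If $a$ is frequent in it, then $a$ is open in none of its children. Otherwise $a$ is open in fewer than $s$ of them. An action that is open in a cell is also open in its parent. So $a$ is open in at most $n_a+(1+rn_a)(H+1)s^H$ cells.

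Let $\mathcal O$ be the set of cells in which some action is open. It contains the root, it is closed under taking parents, and

$$|\mathcal O|=O\Big(Hs^H\sum_a(1+n_a)\Big).$$

**Step 2: frequent actions form bundles.** Group the actions that are frequent in a cell $K$ according to the set of children in which they are present. We call these groups the *bundles* of $K$. There are at most $2^r$ of them.

Let $a$ and $a'$ lie in the same bundle. In each child in which they are present, $q_a-q_{a'}$ takes a non-negative and a non-positive value, so it has a zero there. There are at least $2j+3$ such children. Taking every second one, we find $j+2$ zeros at mutual distance at least $|K|/r$.

Since $K$ is flat for both actions, integrating twice gives $q_a-q_{a'}=P+e$ on $K$, where $P$ has degree at most $j+1$ and

$$|\ddot e|\le2\beta,\qquad|\dot e|\le2\beta|K|,\qquad|e|\le2\beta|K|^2.$$

At the $j+2$ zeros we have $|P|\le2\beta|K|^2$. Lagrange interpolation at these points gives $|\dot P|=O(\beta|K|)$ and $|\ddot P|=O(\beta)$ on $K$. The first and second derivatives of $q_a-q_{a'}$ therefore satisfy the same bounds.

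For each bundle $U$ of $K$, fix one member $a'$. By flatness there is a polynomial $P_U$ of degree at most $j+1$ such that $q_{a'}-P_U$ has first derivative at most $\beta|K|$ and second derivative at most $\beta$ in absolute value. Let $E_U=\max_{a\in U}q_a$. Lemma 4, applied to the functions $q_a-P_U$ with $a\in U$, shows that $\dot E_U-\dot P_U$ has variation $O(\beta|K|)$ on $K$.

Let $\mu$ be the sum of the corresponding variation measures, over all bundles of all cells. The cells of each depth have total length 1, so $\mu$ has mass $O(\beta H)$. Let $\mathcal V$ be the set of cells whose interior has measure more than $\kappa/3$. It is closed under taking parents, and

$$|\mathcal V|=O(H^2\beta/\kappa).$$

**Step 3: the remaining cells.** There are at most $r|\mathcal O\cup\mathcal V|$ maximal cells outside $\mathcal O\cup\mathcal V$. Let $J$ be one of them. We show that $\dot E$ is $(j+1,\kappa)$-flat on all but $O(H^3)$ of the cells inside $J$. Together with the bounds on $|\mathcal O|$ and $|\mathcal V|$, this proves the lemma.

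No action is open in $J$, so every action present in $J$ belongs to a bundle of a proper ancestor of $J$. Hence $E=\max_UE_U$ on $J$, where $U$ ranges over the at most $2^rH$ bundles of these ancestors. Since $J\notin\mathcal V$, each $\dot E_U$ is within $\kappa/3$ of a polynomial $u_U$ of degree at most $j$, almost everywhere on $J$. Here $u_U$ is $\dot P_U$ plus a constant.

For each pair $U,U'$ we mark some points of $J$. Unless $u_U-u_{U'}$ is constant, mark the at most $2j$ points where $|u_U-u_{U'}|=2\kappa/3$. On each component of the rest of $J$, one of two cases holds throughout:

1. $|u_U-u_{U'}|\le2\kappa/3$.
2. $|u_U-u_{U'}|>2\kappa/3$. Then $E_U-E_{U'}$ is strictly monotone on the component, and we also mark its zero, if it has one.

There are $O(H^2)$ marks, and each lies in at most $2(H+1)$ cells.

Let $J'\subseteq J$ be a cell without marks. Choose $U$ such that $E_U=E$ somewhere in $J'$. If $U'$ has this property too, then $E_U-E_{U'}$ has a zero in $J'$. This zero is unmarked, so the first case holds on $J'$. At almost every point of $J'$ we have $\dot E=\dot E_{U'}$ for one such $U'$. Therefore $|\dot E-u_U|\le\kappa/3+2\kappa/3=\kappa$ almost everywhere on $J'$. ∎

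## F Proofs of Theorems 2 and 3

**Theorem 2.** Choose an integer $r\ge(2k)^{2k/\delta}$ and let $H=\lceil\log_r(1/\eta)\rceil$. Let $\Gamma=C'H^5(2k)^H$ for a sufficiently large constant $C'$ depending on $k$ and $r$. By the choice of $r$, we have $(2\Gamma)^k=O(\eta^{-\delta})$. Define

$$A_j(\beta)=1+\max_l\operatorname{rough}_j(\ddot w(l,\cdot),\beta).$$

Each $\ddot w(l,\cdot)$ has variation at most 12. At each depth it therefore fails to be $(1,\beta)$-flat on at most $12/\beta$ cells, and

$$A_1(\beta)\le1+12(H+1)/\beta. \tag{7}$$

Consider an action $a$ at $l$ with $d_a$ non-zero rates. Its quality is a combination of at most $d_a+1$ coordinates of $w$, with coefficients of total absolute value at most 2. Hence $1+\operatorname{rough}_j(\ddot q_a,2\beta)\le(d_a+1)A_j(\beta)$. Also $\sum_a(d_a+1)\le2d$. We apply Lemma 5 to the qualities, or to their negatives at a location of the safety player. By (2), for $1\le j\le k-3$,

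$$A_{j+1}(\kappa)\le\Gamma\big(d\,A_j(\beta)+\beta/\kappa\big). \tag{8}$$

Put $\beta_j(n)=d^{\binom j2}/n^j$. We claim that

$$A_j(\beta_j(n))\le(2\Gamma)^j\,n\qquad\text{for all real }n\ge1\text{ and }1\le j\le k-2.$$

For $j=1$ this follows from (7). For the step from $j$ to $j+1$ there are two cases.

- If $n<d$, then $\beta_{j+1}(n)=\beta_j(n)\,d^j/n\ge\beta_j(n)$. So $A_{j+1}(\beta_{j+1}(n))\le A_j(\beta_j(n))$.
- If $n\ge d$, use (8) with $\kappa=\beta_{j+1}(n)$ and $\beta=\beta_j(n/d)=n\kappa$. This gives the bound $\Gamma((2\Gamma)^jn+n)\le(2\Gamma)^{j+1}n$.

Now let $j=k-2$ and $n=(d^{\binom{k-2}2}/\eta)^{1/k}$, so that $\beta_j(n)=\eta n^2$. Starting from the root, split every cell of depth less than $H$ that is longer than $1/n$ or on which $\ddot w(l,\cdot)$ is not $(k-2,\eta n^2)$-flat. At most $2n+(2\Gamma)^{k-2}n$ cells are split, so the final partition has $O(\eta^{-\delta}n)$ cells.

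A final cell of depth less than $H$ is short and flat. Integrating twice gives a polynomial of degree at most $k-1$ within $\eta n^2\cdot n^{-2}=\eta$ of $w(l,\cdot)$ on it. A cell of depth $H$ has length at most $\eta$, so a constant suffices there. ∎

**Theorem 3.** Apply Lemma 3 with $D=k-1$ and the tolerances used for Theorem 1. They are $\Theta(\pi/T)$, and Theorem 2 bounds the number of pieces. ∎

## G Proof of Theorem 4

Let $\eta_W$ be the largest power of two not exceeding $\pi/10$, and let $\eta_i=64^{i-W}\eta_W$. Then $5\sum_i\eta_i\le\pi$. Let $D=\lceil\log_2(24/\eta_1)\rceil$, which is $O(T+\log(1/\pi))$. By (6), on the $i$-th interval we have $\|w_i-f\|\le2\eta_i/63\le\eta_i/24$.

This interval splits into at most $S+1$ parts, on each of which $f(t_0+\tau)=e^{\tau Q}f(t_0)$ for a fixed matrix $Q$ of norm at most 2. Since $\tau\le1/240$, the Taylor polynomial of degree $D$ has error at most $2^{-D}\le\eta_i/24$. Hence $\operatorname{pieces}_D(w_i(l,\cdot),\eta_i/12)\le S+1$, and the claim follows from Lemma 3. ∎

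## H Proofs of Lemmas 6 and 7

**Lemma 6.** Let $X_i$ have weight $\omega_i$ and locations $l_i^\pm$, and let $\lambda=\sum_i\lambda_iX_i$. The action moves to $l_i^\pm$ with rate $\frac1{2s}\pm\gamma\lambda_i/\omega_i$, where rates to coinciding locations are added. These rates are non-negative and sum to 1. The identity holds with $y_0=\frac1{2s}\sum_i\big(y(l_i^+,\cdot)+y(l_i^-,\cdot)\big)$. ∎

**Lemma 7.** The function $X_0$ takes values in $[\frac12,\frac32]$ only on its single rising sweep $[\frac14,\frac34]$. Suppose that the second claim holds for $X_{j-1}$. Then $X_j$ is constant between the sweeps of $X_{j-1}$. On a sweep, the function $\Psi(8n_j(X_{j-1}-\frac12))$ has derivative

$$\pm8n_jv_{j-1}\,\varphi_{n_j}(X_{j-1})=\pm\dot X_j,$$

and it vanishes at both ends. As $X_j(0)=0$, the first claim follows.

On each rising sweep of $X_{j-1}$, the function $X_j$ thus runs through $n_j$ periods of $\Psi$ at speed $v_j$. Everywhere else $X_j\le0$. Each period contains one rising and one falling sweep, which proves the second claim.

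For the third claim, write $\varphi_n$ as a sum of $6n$ terms $\pm8n\max(x-x_i,0)$ with $x_i\in[\frac12,\frac32]$. Half of them have each sign. The negative terms sum to a concave function and the positive terms to a convex one. So $\varphi_n$ is a difference of two minima, each of $3n+1$ affine functions with coefficients at most $36n^2$ in absolute value.

Apply (4) to both minima, using the signals $X_{j-1}$ and $1$, with $s=2$ and $K=64n_j^2$. This adds two locations and $O(n_j)$ rates. It makes $X_j$ a signal of weight

$$\omega_j=\frac{\omega_{j-1}}{256\,n_j^2\,v_j},\qquad\text{where }\omega_0=\tfrac12 .$$

Multiplying these factors gives the stated order of $\omega_h$. All weights are powers of two, and all rates are binary fractions with $O(\log(1/\omega_h))$ bits. ∎

## I Proofs of Theorem 5 and Corollary 1

**Theorem 5.** Let $n$ be the largest power of two not exceeding $d$. Let $N$ be a power of two with $1\le N\le F(d,\pi)$, to be fixed below, and let $h\ge1$ be least with $N\le n^h$. Since $N\le\pi^{-1/3}\le d^{c/3}$ and $d\le n^2$, we have $h\le c+1$.

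Apply Lemma 7 with $n_1=N/n^{h-1}$ and $n_2=\dots=n_h=n$. Then $N_i=N/n^{h-i}$, and so

$$\omega_h=\Theta\big(d^{\binom h2}/N^{h+2}\big).$$

Add $m$ new locations, which we call *probes*, and let $\nu$ be uniform on them. By Lemma 6 with $\gamma=\omega_h/4$, we give each probe two actions, for the forms $X_h-1$ and $0$. The resulting CTMDP has size $O(m)$ and degree $O(d)$.

Let $\sigma$ be a strategy with success probabilities $g$, and put $y^\sigma=e^t(1-g)$. Then $y^\sigma\ge y$, and $y^\sigma$ satisfies (3) with the actions of $\sigma$ in place of the minimum. If $\lambda_t$ is the value of the form that $\sigma$ chooses at a probe $l$ at time $t$, it follows that

$$y^\sigma(l,1)-y(l,1)\ge\gamma\int_0^1\big(\lambda_t-\min(X_h(t)-1,0)\big)\,dt. \tag{9}$$

The integrand is non-negative. By Lemma 7, there are $N$ intervals with disjoint interiors on each of which $X_h$ runs through one period of $\Psi$ at speed $v_h$. On each of them, $X_h\ge3/2$ for time $2/v_h$, and $X_h\le1/2$ for time $4/v_h$. If the probe does not switch in the interior of such an interval, the interval therefore contributes at least $\gamma/v_h$ to the right-hand side of (9).

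Suppose that $\sigma$ has fewer than $mN/2$ switching points. Then this contribution arises for at least half of the $mN$ pairs of a probe and an interval. From $\nu$, the strategy thus loses at least

$$\frac{\gamma N}{2e\,v_h}\ge\kappa\,\frac{d^{\binom h2}}{N^{h+2}},$$

where $\kappa\in(0,1)$ depends only on $c$.

We now let $N$ be the largest power of two not exceeding $\frac\kappa2F(d,\pi)$. We have $N\ge1$ if $\pi_0$ is small, because $F(d,\pi)\ge F(2,\pi)$, which tends to infinity as $\pi\to0$. The term $k=h+2$ in the definition of $F$ gives $N^{h+2}\le\frac\kappa2\,d^{\binom h2}/\pi$. So the loss is at least $2\pi$. Every $\pi$-optimal strategy therefore has at least $mN/2=\Omega(mF(d,\pi))$ switching points. ∎

**Corollary 1.** For $\pi=d^{-c}$, the $k$-th term of $F$ is $d^{e_k}$ with $e_k=\big(\binom{k-2}2+c\big)/k$. We have $(k+1)e_{k+1}=ke_k+k-2$. So $e_{k+1}\le e_k$ if and only if $e_k\ge k-2$, that is, if and only if $c\ge(k-2)(k+3)/2$. These thresholds increase with $k$, which proves the first claim.

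The upper bound is Theorem 3 with $d\le|\mathcal M|$. For the lower bound, apply Theorem 5 with $m=d$, $c=(k-2)(k+3)/2$ and $\pi=d^{-c}$. The CTMDP has size $O(m)$, and the output has length $\Omega(m^{\alpha_k}\pi^{-1/k})$. ∎

## J Proof of Theorem 6

Let $h=k-3$. Take a formula of fixed clause width with $z$ variables, where we may assume that $h+1$ divides $z$. Put $n=2^{z/(h+1)}$. The number of distinct clauses is polylogarithmic in $n$. Split the variables into $h+1$ equal blocks, and number the assignments of each block from 1 to $n$.

**Clause signals.** Apply Lemma 7 with $n_1=\dots=n_h=n$. For each clause $C$ and each $j\le h$, define $Y_{C,j}$ from $X_{j-1}$ in the same way as $X_j$, with one change. The $i$-th period of $\varphi_n$ is replaced by zero unless the $i$-th assignment of block $j$ satisfies $C$.

The proof of Lemma 7 shows that $Y_{C,j}$ is a signal of weight $\omega_j$, at the cost of $O(n)$ rates. It also shows that $Y_{C,j}$ equals $X_j$ while $X_{j-1}$ is in a period that was kept, and is zero at all other times.

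Let $Z=\min(X_1,\dots,X_h)$. For an assignment $i$ of the last block, let

$$U_i=\min\Big(Z,\ \min_{C\text{ not satisfied by }i}\ \sum_{j=1}^hY_{C,j}\Big).$$

If $X_j\ne0$, then $X_{j'}\ge1/2$ for all $j'<j$. So at any time at most one $X_j$ is negative. There are two cases.

- If $Z\le0$, each sum has at most one negative term, and that term is at least $Z$. Hence $U_i=Z$.
- If $Z>0$, the periods in which $X_0,\dots,X_{h-1}$ lie determine an assignment of the first $h$ blocks. If it satisfies the formula together with $i$, every sum is at least $Z$, and $U_i=Z$. Otherwise $U_i=0$.

Thus $U_i-\min(Z,0)$ is non-negative, and it vanishes identically if the formula is unsatisfiable. By Lemma 7, every assignment of the first $h$ blocks occurs on a rising sweep of $X_h$, where $Z\ge1/2$. If the formula is satisfiable, then for some $i$ the difference is therefore at least $1/2$ on an interval of length $1/v_h$ inside $[\frac14,\frac34]$.

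**The game.** Each $U_i$, and also $\min(Z,0)$, is a minimum of linear forms with coefficients 0 and 1 in the signals $X_j$ and $Y_{C,j}$. By repeating signals we may assume that their number $s$ is a power of two. It is polylogarithmic in $n$. We use (4), always with this list of signals and with $\gamma=\omega_h/(2s)$, to build a location $l_i$ for each $U_i$ and a location $l_*$ for $\min(Z,0)$. Then

$$y(l_i,t)-y(l_*,t)=\gamma\int_0^t\big(U_i-\min(Z,0)\big).$$

Add a location $l$ of the safety player with one action leading to each $l_i$. Add a location $l'$ whose only action leads to $l_*$. By (3),

$$y(l,1)-y(l',1)=\int_0^1\max_i\big(y(l_i,t)-y(l_*,t)\big)\,dt .$$

This is zero if the formula is unsatisfiable. Otherwise the integrand is at least $\gamma/(2v_h)$ on $[\frac34,1]$, and $f(l',1)-f(l,1)\ge\gamma/(8e\,v_h)$. Approximating both values within $\pi=\gamma/(128v_h)$ thus decides satisfiability.

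**Parameters.** The game has size $\tilde O(n)$ and numbers of $O(\log n)$ bits. It is built in time $\tilde O(n)$, which is at most $\tilde O(2^{z/2})$. By Lemma 7,

$$1/\pi=\tilde O\big(n^{h(h+3)-\binom h2}\big).$$

Since $k=h+3$, we obtain

$$|\mathcal M|\cdot\big(|\mathcal M|^{\binom{k-3}2}/\pi\big)^{1/k}=\tilde O(n^{h+1})=\tilde O(2^z).$$

An algorithm as in the theorem would decide satisfiability in time $\tilde O(2^{(1-\delta)z}+2^{z/2})$ for every fixed clause width. This contradicts SETH. ∎
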